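\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{framed}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ER}{\mathrm{ER}}

\title{Customer Sharing among Rival Sellers:\\ Efficiency versus Subsidy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When one seller's sale spreads through an economic network with public costs, customer sharing can be truthful, efficient and budget balanced. We study the case in which $m$ sellers with disjoint customer groups each sell a commodity at the same time, so that a seller who shares her customers may lose them. At every bid profile, each seller must receive at least the revenue of her own Vickrey auction. We first prove a no-sharing theorem. Suppose the commodities are perfect substitutes, bids are unrestricted, costs are zero, all buyers belong to sellers and no seller has exactly one customer. Then every truthful, individually rational mechanism without a deficit coincides with the separate Vickrey auctions at almost every profile. We then allow a subsidy of an $\varepsilon$ fraction of the sellers' Vickrey revenue. For arbitrary networks with public costs and arbitrary monotone valuations, the best approximation ratio for social welfare is exactly $m$ when $\varepsilon=0$, and is
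$\Theta\big(\log m\cdot\log(1+\frac{1}{\varepsilon\log m})\big)$ for $e^{-\sqrt m}\le\varepsilon\le1$.
Thus a subsidy rate of $1/m$ lowers the ratio from $m$ to $\Theta(\log^2m)$. Mechanisms may randomize, and all requirements are in expectation over their coins.
\end{abstract}

\section{Introduction}
Estate agents, dealers and online shops each have customers whom their competitors cannot reach. One of them may have several eager customers for a single commodity while another has nobody to sell to. Welfare would rise if they passed on each other's offers. Li, Hao, Zhao and Zhou \cite{li18} formulated this as the customer sharing problem. Their customer sharing mechanism (CSM) is truthful and efficient, and it earns the seller at least what a Vickrey auction among her own customers would earn.

The stated goal of CSM is a market in which all sellers share customers with one another. Its model, however, contains a single sale. The business that a competing seller loses by sharing is represented by a known constant. When the competitor's sale is also in the model, this loss depends on the customers' private valuations. It can occur even if she still sells her commodity: once her runner-up is served elsewhere, her best customer has no one to outbid.

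In this paper we put all the sales into the model. There are $m$ sellers with one commodity each, the customer groups are disjoint, and transaction costs are public. We keep the revenue guarantee of CSM and give it to every seller. We ask how much of the optimal welfare a dominant-strategy mechanism can secure if its expected deficit is at most an $\varepsilon$ fraction of the guaranteed revenue.

Without a subsidy, the best ratio is $m$, and a deterministic \emph{tying mechanism} attains it. The lower bound comes from a uniqueness theorem. For perfect substitutes with unrestricted bids and zero costs, if every buyer is in a seller's group of size at least two, the only admissible mechanism is, almost everywhere, not to share at all. With a subsidy, one can run the efficient auction with probability $\varepsilon$ and obtain the ratio $1/\varepsilon$. Our \emph{gradual sharing mechanism} makes the dependence on $1/\varepsilon$ logarithmic, for arbitrary monotone valuations over bundles. We prove that its ratio is optimal up to a constant factor for $e^{-\sqrt m}\le\varepsilon\le1/\ln(2m)$, and that $1/\varepsilon$ is the right order for larger $\varepsilon$. Finally, we show that a known prior does not restore a constant ratio.

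Auctions that reward the spreading of information begin with \cite{li17}, and were extended to several identical commodities in \cite{zhao18}. The work closest to ours after \cite{li18} is the critical neighborhood auction \cite{li22}. It is efficient and earns at least the revenue of the VCG auction without intermediaries, but one seller owns all the units; markets with many sellers are left there as future work. Stand-alone guarantees for agents who control private pools appear, without money, in kidney exchange \cite{ar14}. Sellers of substitutes who choose their mechanisms separately are studied in \cite{bgls26}. Our impossibility is different from that of Myerson and Satterthwaite \cite{ms83}. Our sellers have no private values, and in bilateral and matching markets with known independent priors, budget balance costs only a factor of two in the gains from trade \cite{lqrw26,blwz26}.

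Several of our tools are borrowed. Equal revenue distributions are the standard source of lower bounds for prior-free auctions \cite{ghksw06}. Chen, Gravin and Lu \cite{cgl14} use them to characterize the attainable revenue benchmarks for digital goods. Our lower bounds start from the fact that such inequalities are tight for the second highest bid, and follow the consequences for the allocation. A related robust optimality of the single-item Vickrey auction is shown in \cite{bctyz26}. The tying mechanism is VCG over a restricted range \cite{nr07}. Adding a random fee to VCG prices is due to Micali and Valiant \cite{mv08}. Letting a probability depend exponentially on a score that no single buyer can move much is an idea from differential privacy \cite{mt07,dl09}.

Section 2 gives the model and the main theorem. Section 3 treats mechanisms without a subsidy. Section 4 presents the gradual sharing mechanism, and Section 5 proves the matching lower bound. Section 6 concludes.

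\section{The Model}
There is a set $M=\{1,\dots,m\}$ of \textit{sellers}, where $m\ge2$. Seller $j$ owns commodity $j$. The sellers and any number of \textit{infomediaries} are called \textit{nodes}, and nodes have no value for the commodities. There is also a finite set $N$ of \textit{buyers}, each linked to exactly one node. Let $B_j$ be the set of customers of seller $j$. We call $j$ the \textit{home commodity} of the buyers in $B_j$.

Buyer $i$ has a private valuation $b_i:2^M\to\mathbb{R}_{\ge0}$, which is monotone and has $b_i(\emptyset)=0$. Each node has a private set of neighbours. For each commodity separately, she reports a subset of them to whom she passes on its sale. In particular, a seller may announce her own sale and hide those of her rivals.

A \textit{trading chain} for commodity $j$ is a simple path from seller $j$ to a buyer along the links reported for $j$. Each node $h\ne j$ on the chain incurs a public cost $c_h\ge0$ if the commodity is shipped along it. Let $d_{ji}$ be the lowest cost of a chain from $j$ to $i$, with $d_{ji}=\infty$ if there is none. A mechanism sees only the agents who are reached, and their reports about the commodities that reach them. It chooses shipments and payments, possibly at random, as measurable functions of these reports. Utilities are quasilinear, and agents are risk neutral.

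\begin{defn}
The \textit{net valuation} of buyer $i$ is $v_i(X)=\max_{Y\subseteq X}\big(b_i(Y)-\sum_{j\in Y}d_{ji}\big)$. The \textit{local bid} of $i\in B_j$ is $\beta_i=v_i(\{j\})$. The \textit{stand-alone revenue} $S_j$ is the second highest local bid in $B_j$, or $0$ if $|B_j|<2$.
\end{defn}

Net valuations are monotone. An \textit{allocation} is a family $(X_i)_{i\in N}$ of disjoint bundles, and its welfare is $\sum_iv_i(X_i)$. Let $W$ be the optimal welfare and $W_{-i}$ the optimal welfare without buyer $i$. We also write
\[
S=\sum_jS_j,\qquad Q=\sum_j\max_{i\in B_j}\beta_i,\qquad V=\max_iv_i(M),\qquad W^\circ=\min_iW_{-i},\qquad \Lambda=\ln(2m),
\]
where an empty maximum is $0$. Thus $S$ and $Q$ are the revenue and the welfare of the separate Vickrey auctions. For $i\in B_j$, let $\pi_i$ be the highest local bid in $B_j\setminus\{i\}$.

In the next definition, all quantities are expectations over the coins of the mechanism.

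\begin{defn}
A mechanism is \textit{incentive compatible} (IC) if it is a dominant strategy for each buyer to report her valuation and for each node to pass every sale to all her neighbours. It is \textit{individually rational} (IR) if, whatever the others report, a truthful seller $j$ has utility at least $S_j$ and every other truthful agent has utility at least $0$. It is \textit{$\varepsilon$-balanced} if its deficit is at most $\varepsilon S$ at every report profile. It has \textit{ratio} $\rho$ if its welfare is at least $W/\rho$ at every truthful profile on every network.
\end{defn}

Let $\rho(m,\varepsilon)$ be the infimum of the ratios of IC, IR and $\varepsilon$-balanced mechanisms. Our main result is the following.

\begin{theorem}\label{main}
We have $\rho(m,0)=m$. For $0<\varepsilon\le1$, let $\tau=\ln\big(1+\frac1{\varepsilon\Lambda}\big)$. Then $\rho(m,\varepsilon)\le13000\,\tau\Lambda$, and if $\varepsilon\ge e^{-\sqrt m}$, then $\rho(m,\varepsilon)\ge\tau\Lambda/12$.
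\end{theorem}

We first remove the network from the problem. An \textit{auction} maps a profile $v$ of monotone valuations, with given customer groups, to a random allocation and payments. Let $p_i(v)$ be the expected payment of buyer $i$. The auction is \textit{truthful} if it is IC and IR for the buyers. It is \textit{$\varepsilon$-safe} if $\sum_ip_i(v)\ge(1-\varepsilon)S$ for all $v$.

\begin{lemma}\label{reduce}
A truthful $\varepsilon$-safe auction with ratio $\rho$ yields an IC, IR and $\varepsilon$-balanced mechanism with ratio $\rho$. Conversely, on a complete network of sellers with zero costs and full sharing, any such mechanism is a truthful $\varepsilon$-safe auction with ratio $\rho$.
\end{lemma}
\begin{proof}
Run the auction on the reported net valuations. If $i$ is assigned $X$, ship a set $Y\subseteq X$ attaining her reported net value along the cheapest chains, and add the shipping cost to her payment. Reimburse all costs of the nodes, and pay $S_j$ to seller $j$.

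A buyer cannot affect the numbers $d_{ji}$. Her true value for $Y$ minus its shipping cost is at most $v_i(X)$, with equality if she is truthful. So IC and IR for buyers follow from those of the auction. An infomediary always has utility $0$. Seller $j$ has utility $S_j$, which is largest when she informs all her customers and does not depend on her other choices. The deficit is $S-\sum_ip_i(v)\le\varepsilon S$, and the welfare is that of the auction.

Conversely, on the stated network $v_i=b_i$. By IR the sellers receive at least $S$ in total, so the buyers pay at least $(1-\varepsilon)S$.
\end{proof}

\section{Customer Sharing without Subsidy}
The VCG auction is not $0$-safe. Suppose seller 1 has two customers with values $10$ and $8$, seller 2 has two with values $2$ and $1$, and each buyer wants just one commodity, no matter which. Then $S=9$. VCG serves both customers of seller 1 at price $2$ and collects only $4$. Our first mechanism avoids this by letting a buyer purchase from other sellers only if she also purchases from her own.

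\begin{defn}
An allocation is \textit{tied} if $X_i\neq\emptyset$ implies $j\in X_i$, for every seller $j$ and every $i\in B_j$.
\end{defn}

\begin{framed}
\noindent\textbf{Tying Mechanism (TM)}
\begin{itemize}
\item \textbf{Allocation policy:} Choose a tied allocation $(X_i)$ of maximum welfare $T$.
\item \textbf{Payment policy:} Buyer $i$ pays $T_{-i}-(T-v_i(X_i))$, where $T_{-i}$ is the maximum welfare of a tied allocation that gives her nothing.
\end{itemize}
\end{framed}

In the example, TM reproduces the two Vickrey auctions. If the first buyer instead valued the pair of commodities at $15$, she would receive both and pay $10$.

\begin{prop}\label{tying}
TM is truthful and $0$-safe, and $T\ge\max\{Q,V\}$. If every seller has at most $\kappa\ge1$ customers, then $T\ge W/\min\{m,\kappa+2\}$.
\end{prop}
\begin{proof}
TM is VCG over a fixed range, so it is IC. A truthful buyer has utility $T-T_{-i}\ge0$.

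For safety, fix a buyer $i$. If $j\in X_i$, then no buyer in $B_j\setminus\{i\}$ holds anything. Remove $i$, and give each $j\in X_i$ to the highest local bidder in $B_j\setminus\{i\}$, if there is one. The new allocation is tied, and commodity $j$ contributes at least $S_j$ to it. Hence $i$ pays at least $\sum_{j\in X_i}S_j$. An unsold commodity $j$ has $S_j=0$, since otherwise giving it to its highest local bidder would increase $T$. So the revenue is at least $S$.

The outcome of the separate Vickrey auctions is tied, and so is giving $M$ to one buyer. Thus $T\ge\max\{Q,V\}\ge W/m$.

Finally, form a graph on the winners of an optimal allocation. Join two winners if they are customers of the same seller, or if one holds the home commodity of the other. Any $s$ vertices span at most $s(\kappa-1)/2$ edges of the first kind and $s$ of the second. Every subgraph therefore has a vertex of degree at most $\kappa+1$, and the graph has a proper colouring with $\kappa+2$ colours. Keep the most valuable colour class, and add to each of its bundles the buyer's home commodity, if she has one. The bundles remain disjoint. They form a tied allocation of welfare at least $W/(\kappa+2)$.
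\end{proof}

The same exchange argument shows that ordinary VCG is $0$-safe if $v_i(X\cup\{j\})\ge v_i(X)+\beta_i$ whenever $i\in B_j$ and $j\notin X$. So full efficiency is possible when the other commodities are never substitutes for the home commodity.

We now consider the opposite case. The commodities are \textit{perfect substitutes} if $v_i(X)=\beta_i$ for all $X\neq\emptyset$, where $\beta_i$ may be any nonnegative number. Let $x_i(\beta)$ be the probability that $i$ receives a nonempty bundle. By Myerson's lemma \cite{m81}, in a truthful auction $x_i$ is nondecreasing in $\beta_i$ and
\begin{equation}\label{pay}
p_i(\beta)\le\beta_ix_i(\beta)-\int_0^{\beta_i}x_i(b,\beta_{-i})\,db .
\end{equation}
Conversely, a nondecreasing rule with equality in (\ref{pay}) is truthful. Raising payments preserves safety, so we assume equality whenever we bound the allocation.

For $0<\ell\le h\le\infty$, let $\ER(\ell,h)$ be the distribution of $\min\{\ell/U,h\}$, where $U$ is uniform on $(0,1)$. For finite $h$ its mean is $\ell(1+\ln(h/\ell))$.

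\begin{lemma}\label{er}
Let $x:[0,\infty)\to[0,1]$ be nondecreasing, and let $p(b)=bx(b)-\int_0^bx$. If $\beta\sim\ER(\ell,h)$, then $\E\,p(\beta)=\ell\,x(h)-\int_0^\ell x$, where $x(\infty)=\lim_{b\to\infty}x(b)$.
\end{lemma}
\begin{proof}
For finite $h$, the distribution has density $\ell/b^2$ on $(\ell,h)$ and mass $\ell/h$ at $h$. Hence
\[
\E[\beta x(\beta)]=\ell x(h)+\int_\ell^h\frac{\ell x(b)}b\,db,\qquad
\E\int_0^\beta x=\int_0^\ell x+\int_\ell^h\frac{\ell x(b)}b\,db .
\]
Subtracting gives the claim. Since $p$ is nonnegative and nondecreasing, the case $h=\infty$ follows by monotone convergence.
\end{proof}

In particular, a buyer drawn from $\ER(\ell,\infty)$ pays at most $\ell$ in expectation, and pays exactly $\ell$ when offered a finite price of at least $\ell$. Suppose that $k\ge2$ customers of seller $j$ are drawn independently from $\ER(\ell,\infty)$ and the others bid less than $\ell$. Summing their Vickrey payments gives
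\begin{equation}\label{second}
\E\,S_j=k\ell .
\end{equation}

\begin{theorem}[No sharing]\label{rigid}
Suppose the commodities are perfect substitutes, every buyer is a customer of a seller, and no seller has exactly one customer. Then in every truthful $0$-safe auction, at Lebesgue almost every bid profile, each buyer has the same probability of being served and the same expected payment as in the separate Vickrey auctions.
\end{theorem}
\begin{proof}
We proceed in three steps.

1. Fix a positive threshold for each nonempty group, and let $L_i$ be the threshold of the group of $i$. Call $H\subseteq N$ \textit{admissible} if it contains at least two buyers from each nonempty group. Let $\mu_H$ be the product distribution in which $\beta_i\sim\ER(L_i,\infty)$ for $i\in H$, and $\beta_i$ is uniform on $(0,L_i)$ for $i\notin H$. We claim that for admissible $H$ and $i\in H$,
\begin{equation}\label{claim}
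x_i(b,\beta_{-i})=0\ \text{ for all }b<L_i,\quad\mu_H\text{-almost surely.}
\end{equation}
We use downward induction on $|H|$. For $l\notin H$, the profile $\beta_{-l}$ has the same distribution under $\mu_H$ and $\mu_{H\cup\{l\}}$. By the induction hypothesis, $l$ almost surely pays nothing under $\mu_H$. (When $H=N$ there is no such $l$.) Now (\ref{second}), safety and Lemma \ref{er} give
\[
\sum_{i\in H}L_i=\E\,S\le\sum_{i\in H}\Big(L_i-\E\int_0^{L_i}x_i(b,\beta_{-i})\,db\Big).
\]
So each integral vanishes almost surely, and monotonicity gives (\ref{claim}).

2. We show that for almost every $\beta_{-i}$, we have $x_i(b,\beta_{-i})=0$ for all $b<\pi_i$. Take $\beta_{-i}$ with positive irrational coordinates, and $b<\pi_i$. Choose a rational threshold in $(b,\pi_i)$ for the group of $i$. For every other group, choose a positive rational threshold below all its bids. Let $H$ consist of $i$ and all other buyers above their thresholds. Then $H$ is admissible, and $\beta_{-i}$ lies in an open box on which its distribution under $\mu_H$ has positive density. Within this box, (\ref{claim}) fails only on a Lebesgue null set. There are countably many choices of thresholds and of $H$, so the assertion follows.

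3. Fix $i$ and $0<L<h<\infty$. Draw $\beta_i$ from $\ER(L,h)$ and all other bids from $\ER(L,\infty)$, independently. Each other buyer has expected Vickrey payment $L$ and expected actual payment at most $L$. By safety, $\E\,p_i$ is at least the expected Vickrey payment of $i$, which is $L\Pr[\pi_i<h]$. Lemma \ref{er} then gives
\[
\E\,x_i(h,\beta_{-i})\ge\Pr[\pi_i<h].
\]
By Step 2, $x_i(h,\beta_{-i})\le\mathbf 1[\pi_i<h]$ almost surely, so equality holds almost surely. Since $L$ and $h$ are arbitrary, $x_i$ is the Vickrey rule almost everywhere. By (\ref{pay}), each original payment is then at most the Vickrey payment almost everywhere, and safety forces equality.
\end{proof}

Give one seller $n$ customers, where $2\le n\le m$, and give the other sellers none. By Theorem \ref{rigid}, there are profiles with all bids arbitrarily close to $1$ at which only one buyer is served, although all $n$ could be. So no $0$-safe truthful auction has ratio below $n$. With $n=m$, Lemma \ref{reduce} and Proposition \ref{tying} give $\rho(m,0)=m$. With $n=\kappa\le m$, they show that for groups of size at most $\kappa$ the ratio of TM is within an additive $2$ of the best possible.

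\section{Gradual Sharing Mechanism}
In this section valuations are again arbitrary and monotone. When $W$ is much larger than $Q$, a joint sale can often raise enough money to pay all the sellers. We would like to hold the joint sale at those profiles and the separate auctions elsewhere. The difficulty is the transition. The probability with which a buyer is admitted to the joint sale will depend only on the other reports, so different buyers are admitted with different probabilities. A local winner must give up her commodity whenever anyone is admitted, even if the admitted buyers pay too little to replace her.

\subsection{The Joint Sale}
The joint sale is a variant of the auction of Micali and Valiant \cite{mv08}, and we include its analysis for completeness. Compute an optimal allocation $(X_i^*)$, and let $w_i=W-W_{-i}$. With probability $1/2$ set $\sigma=0$. Otherwise set $\sigma=e^{-y}$, where $y$ is uniform on $[0,\Lambda]$. If $X_i^*\ne\emptyset$ and $w_i\ge\sigma W_{-i}$, then buyer $i$ receives $X_i^*$ and pays her VCG price $v_i(X_i^*)-w_i$ plus the fee $\sigma W_{-i}$. Otherwise she receives nothing and pays nothing.

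\begin{lemma}\label{joint}
The joint sale is truthful and has nonnegative payments. Its expected welfare is at least $W/2$, and its expected revenue is at least $W^\circ/(4\Lambda)$.
\end{lemma}
\begin{proof}
The fee does not depend on the report of $i$, and no report gives her a VCG utility above $w_i$. So the truthful utility $\max\{w_i-\sigma W_{-i},0\}$ is the best she can get. VCG prices are nonnegative, and the event $\sigma=0$ gives the welfare bound.

By integrating over $y$, a buyer with $X_i^*\ne\emptyset$ pays an expected fee of at least
\[
\frac1{2\Lambda}\Big(\min\{w_i,W_{-i}\}-\frac{W_{-i}}{2m}\Big).
\]
If $w_i\ge W_{-i}$ for one such buyer, this alone is at least $W^\circ/(4\Lambda)$. Otherwise, add the VCG price, which is paid with probability at least $1/2$. As $\Lambda\ge1$, each such buyer pays at least $(v_i(X_i^*)-W/(2m))/(2\Lambda)$. There are at most $m$ of them, so the total is at least $W/(4\Lambda)$.
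\end{proof}

\subsection{The Sharing Rate}
Fix a real parameter $t\ge1$, and put $D=800\Lambda$ and $\gamma=1/(tD)$.

\begin{defn}
For a profile $v$ and $q>0$, let
\[
z(v,q)=\max_{(X_i)}\ \sum_i\min\Big\{\frac{v_i(X_i)}{Dq},\,1\Big\},
\]
where the maximum is over all allocations, and let $z(v,0)=\infty$. The \textit{sharing rate} is
\[
g(v,q)=\gamma\exp\big(\min\{\max\{z(v,q),2t\},3t\}-3t\big)\in[\gamma e^{-t},\gamma].
\]
\end{defn}

\begin{lemma}\label{rate}
The sharing rate has the following properties.
\begin{itemize}
\item[(a)] It is nonincreasing in $q$. If $q'\le q\le(1+\frac1{3t})q'$, then $g(v,q')\le e\,g(v,q)$.
\item[(b)] $g(v,q)/e\le g(v_{-i},q)\le g(v,q)$ for every buyer $i$.
\item[(c)] If $g(v,q)>\gamma e^{-t}$, then $W^\circ\ge tDq$.
\item[(d)] If $g(v,q)<\gamma$, then $W\le3t\max\{V,Dq\}$.
\end{itemize}
\end{lemma}
\begin{proof}
The case $q=0$ is immediate, so let $q>0$. The function $z$ is nonincreasing in $q$, and $z(v,q')\le(q/q')z(v,q)$ for $0<q'\le q$. In (a), if $z(v,q)\ge3t$ then both rates equal $\gamma$, and otherwise $z(v,q')\le z(v,q)+1$. Part (b) holds because removing a buyer lowers $z$ by an amount in $[0,1]$. In (c) we have $z(v,q)>2t$, so $W_{-i}\ge Dq\,z(v_{-i},q)\ge(2t-1)Dq\ge tDq$ for every $i$. In (d) we have $z(v,q)<3t$, and we sum the inequality $v_i(X)\le\max\{V,Dq\}\min\{v_i(X)/(Dq),1\}$ over an optimal allocation.
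\end{proof}

\subsection{The Mechanism}
The \textit{local winner} of a nonempty group $B_j$ is its highest local bidder, with ties broken in a fixed order. Let $u_i=\beta_i-\pi_i$ for a local winner, and $u_i=0$ for every other buyer. Then $Q=S+\sum_iu_i$. The value of $Q$ without buyer $i$ is $Q_{-i}=Q-u_i$, which depends only on $v_{-i}$. Put
\[
q^*=\min_iQ_{-i}=Q-\max_iu_i,\qquad\text{so that}\qquad S\le q^*\le Q .
\]
Call buyer $i$ \textit{strong} if $u_i\ge Q_{-i}/(3t)$, and \textit{weak} otherwise. Define
\[
\delta_i=g(v_{-i},Q_{-i}),\qquad
\alpha_i=\begin{cases}
1-e\,g(v_{-i},q^*)&\text{if $i$ is a strong local winner,}\\
1-e\,g(v_{-i},q^*)-23t\delta_i&\text{if $i$ is a weak local winner,}\\
0&\text{otherwise.}
\end{cases}
\]
A local winner has $\alpha_i\in(0,1)$, since $(e+23t)\gamma<1$.

\begin{lemma}\label{mono}
For fixed $v_{-i}$, the number $\alpha_i$ is a nondecreasing function $\alpha_i(b)$ of the local bid $b$ of buyer $i$ alone. Moreover, $\delta_l\le1-\alpha_i$ for all buyers $i$ and $l$, including $l=i$.
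\end{lemma}
\begin{proof}
As $b$ rises, $\alpha_i$ is zero until $i$ becomes the local winner. From then on, the other members of her group have $u_l=0$. The largest value $\bar u$ of $u_l$ outside her group does not depend on her report. Hence
\[
q^*=Q_{-i}-\max\{\bar u-(b-\pi_i),0\},
\]
which is nondecreasing in $b$. By Lemma \ref{rate}(a), $g(v_{-i},q^*)$ is nonincreasing in $b$. Also, $\delta_i$ is constant, and $i$ can only change from weak to strong. This proves the first statement.

The second statement is clear if $\alpha_i=0$. For a local winner $i$, Lemma \ref{rate}(a,b) gives
\[
\delta_l\le g(v,Q_{-l})\le g(v,q^*)\le e\,g(v_{-i},q^*)\le1-\alpha_i.\qedhere
\]
\end{proof}

For a local winner $i$, let $P_i=\beta_i\alpha_i(\beta_i)-\int_0^{\beta_i}\alpha_i(b)\,db$. For all other buyers, let $P_i=0$.

\begin{framed}
\noindent\textbf{Gradual Sharing Mechanism (GSM)}

\smallskip\noindent With probability $1/2$, run TM. Otherwise run the following \textit{sharing branch}. Draw an outcome of the joint sale and, independently, a uniform $\omega\in(0,1)$.
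\begin{itemize}
\item \textbf{Allocation policy:} If $\omega<\delta_i$, buyer $i$ receives her bundle in the joint sale. If $\omega>1-\alpha_i$, she receives her home commodity. Otherwise she receives nothing.
\item \textbf{Payment policy:} In these three cases she pays, respectively, her payment in the joint sale, $P_i/\alpha_i$, and $0$.
\end{itemize}
\end{framed}

The term $e\,g(v_{-i},q^*)$ makes room for the joint sale. It is much larger than the typical $\delta_l$ only if some buyer is strong. The term $23t\delta_i$ acts as a random reserve price that makes a strong buyer pay for this room. The reserve loses money on weak winners, and that loss is in turn covered by the joint sale, unless the sharing rate is at its minimum.

\begin{theorem}\label{gsm}
For all monotone valuations and every $t\ge1$, GSM is feasible, truthful and $\frac{e^{-t}}{10\Lambda}$-safe, and it has ratio at most $8800\,t\Lambda$.
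\end{theorem}
\begin{proof}
By Proposition \ref{tying}, it suffices to prove the first three properties for the sharing branch. Write $g_0=g(v,Q)$ and $g^*=g(v,q^*)$. By Lemma \ref{rate}(a,b),
\begin{equation}\label{delta}
\delta_i\ge g_0/e\ \text{ for every }i,\qquad \delta_i\le g(v,Q_{-i})\le e\,g_0\ \text{ for every weak }i .
\end{equation}

1. \textit{Feasibility.} By Lemma \ref{mono}, if $\omega<\max_l\delta_l$, then only bundles of the joint sale are handed out. Otherwise only local winners are served, each with her home commodity. In both cases the bundles are disjoint.

2. \textit{Truthfulness.} Whatever $i$ reports, the events $\omega<\delta_i$ and $\omega>1-\alpha_i$ are disjoint. So her expected utility is a sum of two terms. The first is $\delta_i$ times her utility in the joint sale, where $\delta_i$ does not depend on her report. The second is her utility under the monotone rule $\alpha_i(\cdot)$ with Myerson's payment $P_i$. The true report maximizes both terms and makes both nonnegative.

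3. \textit{Safety.} All payments are nonnegative, so assume $S>0$. For a local winner $i$,
\begin{equation}\label{local}
P_i=\pi_i\alpha_i(\beta_i)+\int_{\pi_i}^{\beta_i}\big(\alpha_i(\beta_i)-\alpha_i(b)\big)\,db ,
\end{equation}
and the integrand is nonnegative. The prices $\pi_i$ of the local winners sum to $S$. By (\ref{delta}) and Lemma \ref{rate}(b), the first terms in (\ref{local}) sum to at least
\[
(1-e\,g^*-23e\,t\,g_0)\,S .
\]

Choose a buyer $h$ with $Q_{-h}=q^*$. If $h$ is weak, then $g^*\le e\,g_0$ by (\ref{delta}). If $h$ is strong, then $u_h\ge q^*/(3t)>0$, so she is a local winner. Her integrand in (\ref{local}) is at least $23t\delta_h$ on an interval of length $q^*/(3t)$. Since $\delta_h\ge g^*/e$, $q^*\ge S$ and $23/3\ge e^2$, her integral is at least $e\,g^*S$. In both cases,
\begin{equation}\label{loss}
\sum_iP_i\ge S-(23e\,t+e^2)\,g_0S\ge S-70\,t\,g_0S .
\end{equation}

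If $g_0=\gamma e^{-t}$, the shortfall in (\ref{loss}) is at most $70e^{-t}S/D\le e^{-t}S/(10\Lambda)$. If $g_0>\gamma e^{-t}$, then $W^\circ\ge tDQ\ge tDS$ by Lemma \ref{rate}(c). By (\ref{delta}) and Lemma \ref{joint}, the expected payments from the joint sale are then at least
\[
\frac{g_0}e\cdot\frac{tDS}{4\Lambda}=\frac{200}e\,t\,g_0S\ge70\,t\,g_0S ,
\]
so there is no shortfall.

4. \textit{Welfare.} If $g_0=\gamma$, the sharing branch has expected welfare at least $\gamma W/(2e)$, by (\ref{delta}) and Lemma \ref{joint}. If $g_0<\gamma$, then Lemma \ref{rate}(d) and Proposition \ref{tying} give $W\le3t\max\{V,DQ\}\le3tD\,T$. Each branch is run with probability $1/2$. So the ratio is at most $\max\{4e,6\}\,tD\le8800\,t\Lambda$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Suppose $\varepsilon\Lambda\le1$, so that $\tau\ge\ln2$. Run GSM with $t=\max\{\tau,1\}\le\tau/\ln2$. It is $\varepsilon$-safe because $e^{-\tau}\le\varepsilon\Lambda$, and its ratio is at most $13000\,\tau\Lambda$.

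If $\varepsilon\Lambda>1$, run VCG with probability $\varepsilon$ and TM otherwise. This is $\varepsilon$-safe, and its ratio is at most $1/\varepsilon\le\tau\Lambda/\ln2$, since $\ln(1+x)\ge x\ln2$ on $[0,1]$. In both cases Lemma \ref{reduce} gives the mechanism.
\end{proof}

In Lemma \ref{reduce} a seller is indifferent about passing on her rivals' sales. For $\varepsilon>0$ she can also be rewarded for it, at the cost of a constant factor in the ratio. Run the joint sale with probability $\varepsilon/2$, and the $(\varepsilon/2)$-safe auction above otherwise. The revenue is at least $(1-\varepsilon)S+\varepsilon W^\circ/(8\Lambda)$, so each seller $j$ can be paid $S_j+\varepsilon W^\circ/(8m\Lambda)$. Sharing more never lowers $W^\circ$. Hence IC is preserved, and a seller strictly gains whenever her sharing raises $W^\circ$.

\section{Lower Bounds with a Subsidy or a Prior}
We now make Step 1 of the no-sharing theorem quantitative. Low prices offered to buyers who see $k-1$ high bids must be financed by buyers who see $k$ high bids. Following this chain shows how far a subsidy can be stretched.

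\begin{theorem}\label{lower}
Suppose one seller has $m$ customers, there are no other buyers, and the commodities are perfect substitutes. If a truthful $\varepsilon$-safe auction has ratio $\rho$, then for every $0<s\le m$,
\[
\frac1\rho\le\frac4s\Big(\frac1{\ln(em/s)}+\varepsilon(e^s-1)\Big).
\]
\end{theorem}
\begin{proof}
Let $\ell=s/(2m)$. A \textit{high} buyer is drawn from $\ER(1,\infty)$, and a \textit{low} buyer from $\ER(\ell,1/2)$. All draws are independent. A low buyer has mean $\mu=\ell\ln(em/s)\le1/2$.

For $1\le k<m$, choose a uniformly random buyer $i$. Make a uniformly random set of $k$ other buyers high and the remaining ones low, and let $y_k=\E\,x_i(1/2,\beta_{-i})$. Set $y_m=0$.

For $2\le k\le m$, make a uniformly random set of $k$ buyers high and the rest low. By Lemma \ref{er} and monotonicity, the high buyers pay at most $k(1-y_{k-1}/2)$ in expectation. The low buyers pay at most $(m-k)\ell y_k\le sy_k/2$. By (\ref{second}) and safety, the total is at least $(1-\varepsilon)k$. Therefore
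\[
y_{k-1}\le2\varepsilon+\frac sk\,y_k,\qquad\text{and so}\qquad
y_1\le2\varepsilon\sum_{r\ge0}\frac{s^r}{(r+1)!}=\frac{2\varepsilon(e^s-1)}s .
\]

Now make one uniformly random buyer high and the rest low. Let $A$ be the event that the high bid is at most $2$, which has probability $1/2$. A low buyer $i$ contributes at most $\beta_i\,x_i(1/2,\beta_{-i})$ to the welfare $SW$ of the auction. Hence
\[
\E[SW\cdot\mathbf 1_A]\le1+m\mu y_1,\qquad
\E[W\cdot\mathbf 1_A]\ge\frac{1+(m-1)\mu}2\ge\frac{m\mu}2 .
\]
It follows that $1/\rho\le2/(m\mu)+2y_1$, which gives the stated bound.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Let $\varepsilon\ge e^{-\sqrt m}$. Then
\[
\tau\le\ln(1+e^{\sqrt m})\le\sqrt m+\tfrac14\le\min\{m,\,e\sqrt{m/2}\},
\]
so $\ln(em/\tau)\ge\Lambda/2$. Also $\varepsilon(e^\tau-1)=1/\Lambda$. Lemma \ref{reduce} and Theorem \ref{lower} with $s=\tau$ give $1/\rho\le12/(\tau\Lambda)$.
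\end{proof}

These lower bounds use unbounded bids and a revenue guarantee at every profile. The next result shows that a constant ratio remains impossible without a subsidy when both features are removed.

\begin{prop}\label{bayes}
Suppose the profile $v$ is drawn from a known prior with $\E\,W<\infty$, and the expected revenue only has to be at least $\E\,S$.
\begin{itemize}
\item[(a)] For every such prior, some truthful auction meets this requirement and has expected welfare at least $\E\,W/(1+4\Lambda)$.
\item[(b)] For perfect substitutes, there is a prior with bounded i.i.d.\ bids under which every Bayesian IC, interim IR auction meeting the requirement has expected welfare $O(\log\log m/\log m)\cdot\E\,W$.
\end{itemize}
\end{prop}
\begin{proof}
(a) If $\E\,W^\circ\ge4\Lambda\,\E\,S$, use the joint sale. Otherwise use TM. Since $W\le V+W^\circ$ and $T\ge\max\{V,S\}$, we then have $\E\,W\le(1+4\Lambda)\E\,T$.

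(b) Give one seller $m$ customers, with $m$ large. Put $k=\ln m$ and $\theta=k/m$. Independently, each bid is high with probability $\theta$ and low otherwise. High bids are drawn from $\ER(1,k^2)$, and low bids from $\ER(\theta/4,1/2)$.

Let $y$ be the interim probability of being served at bid $1/2$, averaged over the buyers. Monotonicity and (\ref{pay}) hold for the interim rules. By Lemma \ref{er}, the expected revenue is at most
\[
m\big(\theta(1-y/2)+\theta y/4\big)=k(1-y/4).
\]

Let $K$ be the number of high buyers. Without the cap $k^2$, equation (\ref{second}) would give $\E\,S\ge\E\,K-\Pr[K=1]=k-o(1)$. By a union bound over pairs of buyers, the cap lowers $\E\,S$ by at most $\int_{k^2}^\infty\binom m2(\theta/b)^2\,db\le1/2$. So $\E\,S\ge k-1$, which forces $y\le4/k$.

The expected total value of the low buyers is $W_{\rm low}=(1-\theta)\frac k4(1+\ln(2/\theta))=\Theta(k^2)$. The expected welfare is at most $k(1+2\ln k)+yW_{\rm low}=O(k\ln k)$, while $\E\,W\ge W_{\rm low}$.
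\end{proof}

\section{Conclusions}
Customer sharing changes when the sellers compete. For substitutes, guaranteeing every seller her own Vickrey revenue can rule out sharing altogether, even with zero transaction costs. A small subsidy recovers much of the loss. Any fixed inverse-polynomial subsidy rate gives the ratio $\Theta(\log^2m)$, and the rate $e^{-\sqrt m}$ gives $\Theta(\sqrt m\log m)$. A constant ratio, however, requires a constant subsidy rate.

The model assumes one commodity per seller, disjoint groups, public costs, and that a participating seller does not trade outside the mechanism. The incentive and budget guarantees of GSM hold in expectation over its coins. Like VCG, our mechanisms solve welfare maximization problems exactly, and we make no claim about their running time. We have not optimized the constants.

Two gaps remain. For $\varepsilon\le e^{-m}$, Theorem \ref{lower} with $s=m$ shows that the ratio is $\Theta(m)$, but our bounds do not match on the whole range between $e^{-m}$ and $e^{-\sqrt m}$. With a known prior, the bounds in Proposition \ref{bayes} differ by a factor of order $\log\log m$. It would also be interesting to know whether a deterministic mechanism can use a subsidy as effectively as GSM, and whether the trade-off persists when each seller owns several different commodities.

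\end{document}
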